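# ON DISCRETE APPROXIMATION OF A CONTROLLED SWEEPING PROCESS WITHOUT QUADRATIC GROWTH OF THE CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of a sweeping process with a convex, Lipschitz moving set, coupled with a differential equation which is locally Lipschitz in the state and has an additive control. Adam and Outrata proved convergence of optimal solutions of its time discretization for bounded controls or a control cost of quadratic growth. We determine the limit for every lower semicontinuous, convex and coercive control cost. It is an impulsive problem, whose value may lie strictly below the original one. The two values agree for all data if and only if the moving set is at every time a non-obtuse polyhedron, and they always agree for superlinear costs.

A vanishing quadratic penalty restores convergence for all convex sets. On equidistant meshes it does so for all data exactly when its weight tends to zero more slowly than the step size. For locally Lipschitz data, the optimal values converge with order $1/2$ for superlinear costs. For general coercive costs and suitable weights, the order is $1/3$ for a fixed set and $1/4$ for a moving one. All three orders are sharp in the worst case over problems with common bounds on the data.

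*2020 Mathematics Subject Classification.* Primary: 49M25, 49N25; Secondary: 49J40, 47J40.

*Key words and phrases.* Optimal control, sweeping process, catching-up algorithm, impulsive control, non-obtuse polyhedron, error estimates.

## 1. Introduction

This paper concerns the time discretization of optimal control problems governed by the inclusion

$$-\dot z(t)+R\dot y(t)\in \mathrm N_{Z(t)}(z(t)),\quad t\in[0,T]\text{ a.e.},\tag{1}$$

and the differential equation

$$\dot y(t)=f(t,y(t),z(t))+Bu(t),\quad t\in[0,T]\text{ a.e.}\tag{2}$$

Here $\mathrm N_{Z(t)}$ is the normal cone to a closed convex set $Z(t)$, the matrices $R$ and $B$ are fixed, and $u$ is the control. Inclusion (1) is a sweeping process [13]. Optimality conditions for the coupled system with a fixed set were derived in [4].

Adam and Outrata [1] discretized (2) by the explicit Euler method and (1) by one projection per step. Their Theorem 2.6 states that the discrete optimal values converge to the original one and that the discrete optimal solutions converge along a subsequence. It requires the control cost to lie between two quadratic functions, or the control set to be bounded. This excludes the cost $\int|u|\,dt$, which is natural here because, like (1), it is rate-independent.

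Discrete approximations have since been studied for much more general sweeping dynamics, see [5], [7], [8] and, for prox-regular sets and free time, [6]. In these works the control in the perturbation ranges over a compact set, or the discrete problems contain quadratic terms tying them to a given minimizer. Either feature prevents the control from concentrating in a single step.

Concentration is the subject of impulsive control theory [2]. For systems with scalar hysteresis, impulsive solutions and their approximation were studied in [16]. In the vector case a jump of the input can be resolved in different ways [14]. Krejčí and Recupero [10] proved that resolving it by one projection and by sweeping along a segment always gives the same result if and only if the set is a non-obtuse polyhedron. The same sets appear in the differentiability theory of [3]. These results on the vector case concern prescribed inputs. In an optimization problem, the discrete control chooses between the two ways of jumping and may combine them. To our knowledge, the resulting limit has not been identified.

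We have three goals. The first is to find this limit for every lower semicontinuous, convex and coercive control cost (Theorem 3.7). We allow an additional penalty, which on an equidistant mesh with step $h$ reads $\varepsilon\int|u|^2dt$ with $\varepsilon\to0$. The limit depends only on $\kappa=\lim\varepsilon/h\in[0,\infty]$.

The second goal is to decide when the limit value is the correct one. This is the case if $\kappa=\infty$, if the cost is superlinear, or if all $Z(t)$ are non-obtuse polyhedra (Theorem 4.1). For the unpenalized scheme the last condition is also necessary for convergence with all data (Theorem 4.2).

The third goal is to estimate the error of the optimal values for locally Lipschitz data. We obtain the orders $1/2$, $1/3$ and $1/4$, with constants independent of the shape of the sets (Theorem 5.3). Among such estimates they are best possible (Example 2). For globally Lipschitz data and equidistant meshes, the penalized scheme converges even without coercivity (Theorem 5.4). All results concern global minimizers. We assume that $f$ is locally Lipschitz in the state, which cannot simply be omitted, see Remark 1.

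The method combines the graph completions of [2] with Hilger's time scales [9]. The role of the ratio $\varepsilon/h$ has a counterpart in viscous approximation of rate-independent evolutions, see [11] for $\varepsilon/h\to\infty$ and [12] for a finite ratio. From [12] we also borrow the idea of describing a jump by a curve on a compact subset of the line, with a quadratic charge for each hole.

Section 2 contains the problem and the assumptions. The limit problem is constructed in Section 3 and compared with the original one in Section 4. Error estimates follow in Section 5 and examples in Section 6. Two auxiliary lemmas are proved in the Appendix.

We write $x=(y,z)$ and $r^+=\max\{r,0\}$. The projection onto $Z$ is $P_Z$, the Hausdorff distance is $d_H$, and the norm in $L^p$ is $\|\cdot\|_p$. A dot denotes differentiation in time and a prime differentiation in a parameter $s$. The constant $C$ may change from line to line.

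## 2. Problem statement and its approximation

Let $u(t)\in\mathbb R^d$, $y(t)\in\mathbb R^n$ and $z(t)\in\mathbb R^m$. We merge the control cost $L_2$ and the control set $\Omega$ of [1] into one function $\ell$, equal to $L_2$ on $\Omega$ and to $+\infty$ elsewhere. The problem reads

$$\begin{aligned}\text{minimize }\ &J(u):=\int_0^T[L_1(t,x(t))+\ell(u(t))]\,dt+L_3(x(T))\\ \text{subject to }\ &u\in L^1,\ x\in W^{1,1},\ (1),\ (2),\ x(0)=(a,b).\end{aligned}\tag{3}$$

Its infimum, which need not be attained, is denoted by $V$.

For each $k$ take a division $0=t_0<\dots<t_k=T$ and put $h_j=t_{j+1}-t_j$ and $h=\max_jh_j$. Their dependence on $k$ is not displayed. Given $\kappa_k\ge0$, the discretized problem is

$$\begin{aligned}\text{minimize }\ &J_k(u):=\sum_{j=0}^{k-1}h_j[L_1(t_j,x_j)+\ell(u_j)]+L_3(x_k)+\kappa_k\sum_{j=0}^{k-1}|h_ju_j|^2\\ \text{subject to }\ &y_{j+1}=y_j+h_jf(t_j,x_j)+h_jBu_j,\\ &z_{j+1}=P_{Z(t_{j+1})}(z_j+Ry_{j+1}-Ry_j),\quad x_0=(a,b).\end{aligned}\tag{4}$$

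Its optimal value is $V_k$. We identify discrete controls with piecewise constant functions and discrete states with piecewise affine ones. For $\kappa_k=0$, problem (4) is the scheme of [1]. On an equidistant mesh the penalty equals $\varepsilon\|u\|_2^2$ with $\varepsilon=\kappa_kh$. We always let $h\to0$, and the convergence results are stated for

$$\kappa_k\to\kappa\in[0,\infty],\qquad \kappa_kh\to0.\tag{5}$$

We use the following assumptions.

- $(H1)$: $Z(t)$ is nonempty, closed and convex, and $b\in Z(0)$.
- $(H2)$: $d_H(Z(t),Z(\tilde t))\le K_1|t-\tilde t|$.
- $(A1)$: $L_3$ is continuous. The functions $f$ and $L_1$ are Borel and continuous at all $(t,x)$ with $t\notin\Gamma$, where $\Gamma$ is a Borel null set containing no division point.
- $(A2)$: $|f(t,x)|\le K_2(1+|x|)$, and $f(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$.
- $(A3)$: $L_1$ and $L_3$ are bounded below, and $L_1$ is bounded on bounded sets.
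- $(A4)$: $\ell$ is convex and lower semicontinuous, and $\ell\ge\ell(0)=0$.
- $(A5)$: $\ell(u)\to\infty$ as $|u|\to\infty$.
- $(A6)$: $f$, $L_1$ and $L_3$ are Lipschitz in all their variables on bounded sets.

Assumptions $(H1)$, $(H2)$ and $(A1)$–$(A4)$ are in force throughout, while $(A5)$ and $(A6)$ are invoked when needed. By convexity, $(A5)$ yields $c_0>0$ and $c_1\geq 0$ with

$$\ell(u)\ge c_0|u|-c_1.\tag{6}$$

We call $\ell$ *superlinear* if $\ell(u)/|u|\to\infty$ as $|u|\to\infty$. This includes the case of bounded $\Omega$.

**Remark 1.** The Lipschitz condition in $(A2)$ is not listed in [1, Theorem 2.6], but the proof there uses uniqueness of the state, and some such condition is needed. Take scalar variables, $T=1$, $Z=\mathbb R$, $R=B=a=b=0$, $f=2\sqrt{|y|}$, $L_1=0$, $\ell=u^2$ and $L_3=|y-1|$. Then $V_k=1$ for all $k$, although $u=0$, $y=t^2$, $z=0$ is feasible with cost $0$.

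**Remark 2.** For a proper coercive cost, the normalization in $(A4)$ is no restriction. Such a cost has a minimizer $u_*$, and one may replace $u$ by $u-u_*$, replace $f$ by $f+Bu_*$, and subtract a constant. The penalty in (4) is added after this shift. It is smooth and leaves the dynamics unchanged, so it only adds $2\kappa_kh_j^2u_j$ to the $j$-th component of the subgradients considered in [1, Section 4].

## 3. The limit problem

We first place discrete solutions, continuous solutions and their limits in one class. A *scale* is a compact set $\mathbb T\subset[0,1]$ containing $0$ and $1$. Its *gaps* are the components of $[0,1]\setminus\mathbb T$. For $s\in[0,1]$ put

$$\rho(s)=\max(\mathbb T\cap[0,s]),\qquad \sigma(s)=\min(\mathbb T\cap[s,1]).$$

**Definition 3.1.** An *extended control* is a triple $(\mathbb T,\tau,U)$, where $\mathbb T$ is a scale, $\tau:[0,1]\to[0,T]$ is nondecreasing and onto, $U:[0,1]\to\mathbb R^d$ satisfies $U(0)=0$, and both functions are absolutely continuous and affine on every gap.

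A *process* $\pi=(\mathbb T,\tau,U,x)$ consists of an extended control and an absolutely continuous function $x$, affine on every gap, such that $x(0)=(a,b)$, $z(s)\in Z(\tau(s))$ for $s\in\mathbb T$, and almost everywhere

$$y'=f(\tau(\rho),x(\rho))\tau'+BU',\qquad \nu:=Ry'-z'\in\mathrm N_{Z(\tau(\sigma))}(z(\sigma)).\tag{7}$$

An extended control or a process is *impulsive* if $\tau$ is constant on every gap, and *gap-free* if $\mathbb T=[0,1]$.

On a gap $(\alpha,\beta)$, the inclusion in (7) means that

$$z(\beta)=P_{Z(\tau(\beta))}\big(z(\alpha)+Ry(\beta)-Ry(\alpha)\big).\tag{8}$$

Thus, while time stands still, an impulsive process may alternate continuous sweeping with countably many projection steps. Gap-free processes are a special case of impulsive ones.

To define the cost, let $\hat\ell(r,v)=r\ell(v/r)$ for $r>0$ and $\hat\ell(0,v)=\lim_{r\downarrow0}r\ell(v/r)$. This function is nonnegative, sublinear and lower semicontinuous on $[0,\infty)\times\mathbb R^d$, see [15, Section 8], and $\hat\ell(r,0)=0$. Put

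$$\Phi(\pi)=\int_0^1L_1(\tau(\rho),x(\rho))\tau'\,ds+L_3(x(1)),\qquad \Psi(\pi)=\int_0^1\hat\ell(\tau',U')\,ds,$$

$$Q(\pi)=\sum_{\text{gaps }(\alpha,\beta)}|U(\beta)-U(\alpha)|^2=\int_0^1\langle U',U(\sigma)-U(\rho)\rangle\,ds.$$

With the convention $\infty\cdot0=0$, the limit problem is

$$\text{minimize }\ I_\kappa(\pi):=\Phi(\pi)+\Psi(\pi)+\kappa Q(\pi)\ \text{ over all impulsive processes }\pi.\tag{9}$$

Its infimum is denoted by $V(\kappa)$.

A discrete control and its state define a process with a finite scale. One chooses any $0=s_0<\dots<s_k=1$ and sets $\tau(s_j)=t_j$, $x(s_j)=x_j$ and $U(s_{j+1})-U(s_j)=h_ju_j$. Then $J_k(u)=I_{\kappa_k}(\pi)$. The choice

$$s_{j+1}-s_j=\frac{h_j(1+|u_j|)}{T+\|u\|_1}$$

gives $\tau'+|U'|=T+\|u\|_1$, and we call it the *parametrization by length*.

A solution of (1)–(2) with $x(0)=(a,b)$ defines a gap-free process by $\tau(s)=Ts$ and $U(s)=\int_0^{Ts}u\,dt$. Conversely, if a gap-free process has $\tau'\ge c>0$, then $x\circ\tau^{-1}$ solves (1)–(2) with $u=(U'/\tau')\circ\tau^{-1}$. In both directions $J(u)=I_0(\pi)$. In particular, $V(\kappa)\le V$.

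The first lemma gives bounds which do not depend on the scale.

**Lemma 3.2.** *There is a constant $C$ such that every process satisfies, almost everywhere, $|\nu|\le\|R\||y'|+K_1\tau'$ and*

$$|x|\le C(1+\|U'\|_1),\qquad |x'|+|\nu|\le C\big[(1+\|U'\|_1)\tau'+|U'|\big].$$

*Proof.* On a gap $(\alpha,\beta)$, the number $(\beta-\alpha)|\nu|$ is the distance of the point projected in (8) from $Z(\tau(\beta))$. Since $z(\alpha)\in Z(\tau(\alpha))$, the first estimate follows there from $(H2)$.

Almost every $s\in\mathbb T$ is a limit of points $r\in\mathbb T$ with $r<s$. For these points, (7) and $(H2)$ give

$$\langle\nu(s),z(r)-z(s)\rangle\le K_1|\nu(s)|(\tau(s)-\tau(r)).$$

Hence $-\langle\nu,z'\rangle\le K_1|\nu|\tau'$, and the first estimate follows from $|\nu|^2=\langle\nu,Ry'-z'\rangle$.

By $(A2)$ we now have $|x'|+|\nu|\le C[(1+|x(\rho)|)\tau'+|U'|]$. Gronwall's lemma with the weight $\tau'$, applied to $\max_{r\le s}|x(r)|$, completes the proof. □

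We say that $\pi_i\to\pi$ if $d_H(\mathbb T_i,\mathbb T)\to0$, the functions $(\tau_i,U_i,x_i)$ converge uniformly to $(\tau,U,x)$, and their derivatives converge weakly in $L^1$.

**Lemma 3.3.** *Let $\pi_i$ be processes with uniformly integrable $(\tau_i',U_i')$ such that the largest increment of $\tau_i$ over a gap of $\mathbb T_i$ tends to zero. Then a subsequence converges to an impulsive process $\pi$, and along it*

$$\Phi(\pi_i)\to\Phi(\pi),\qquad Q(\pi_i)\to Q(\pi),\qquad \liminf\Psi(\pi_i)\ge\Psi(\pi).$$

*Proof.* By Lemma 3.2, the derivatives $x_i'$ are uniformly integrable too. The theorems of Blaschke, Arzelà–Ascoli and Dunford–Pettis provide a subsequence converging in the above sense to some $(\mathbb T,\tau,U,x)$. Every compact subinterval of a gap of $\mathbb T$ lies in a gap of $\mathbb T_i$ for large $i$. Hence $U$ and $x$ are affine and $\tau$ is constant on each gap. Moreover, $(H2)$ gives $z(s)\in Z(\tau(s))$ on $\mathbb T$.

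If $s$ lies in a gap of $\mathbb T$, or is a two-sided accumulation point of $\mathbb T$, then Hausdorff convergence implies $\rho_i(s)\to\rho(s)$ and $\sigma_i(s)\to\sigma(s)$. This covers all but countably many $s$. The compositions of $\tau_i,U_i,x_i$ with $\rho_i$ and $\sigma_i$ therefore converge boundedly almost everywhere. Lemma A.1 yields $Q(\pi_i)\to Q(\pi)$.

Let $g$ be $f$ or $L_1$, and put $E=\tau^{-1}(\Gamma)$. Since $\tau(\rho)=\tau$, the bounded functions $g(\tau_i(\rho_i),x_i(\rho_i))$ converge to $g(\tau(\rho),x(\rho))$ almost everywhere outside $E$. On $E$ we have $\tau_i'\ge0$ and $\int_E\tau_i'\to\int_E\tau'=0$, the last integral being the measure of $\Gamma$. Thus, by Lemma A.1, for every $s$,

$$\int_0^sg(\tau_i(\rho_i),x_i(\rho_i))\tau_i'\to\int_0^sg(\tau(\rho),x(\rho))\tau'.$$

This proves the equation in (7) and the convergence of $\Phi$.

For $\xi\in\mathbb R^m$ and a measurable set $A\subset[0,1]$ we have

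$$\int_A\big\langle\nu_i,P_{Z(\tau_i(\sigma_i))}(\xi)-z_i(\sigma_i)\big\rangle\,ds\le0.$$

The map $t\mapsto P_{Z(t)}(\xi)$ is continuous by $(H1)$ and $(H2)$, so Lemma A.1 permits passage to the limit. Letting $A$ vary and taking $\xi$ from a countable dense set, we obtain the inclusion in (7).

Finally, $\Psi$ is a convex function of $(\tau',U')$ which is lower semicontinuous in $L^1$ by Fatou's lemma. It is therefore weakly lower semicontinuous. □

To identify limits, we need uniqueness of the state.

**Lemma 3.4.** *An impulsive extended control belongs to at most one process.*

*Proof.* Let $e=(e_y,e_z)$ be the difference of two states. Since $\tau'=0$ on gaps, $(A2)$ gives $|e_y'|\le C\tau'|e|$. Monotonicity of the normal cone gives $\langle e_z'-Re_y',e_z(\sigma)\rangle\le0$. On $\mathbb T$ we have $\sigma(s)=s$. On a gap, $e_y'=0$ and $e_z$ is affine, so $\langle e_z',e_z\rangle\le\langle e_z',e_z(\sigma)\rangle\le0$. In both cases $(|e|^2)'\le C\tau'|e|^2$, and hence $e=0$. □

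The next step is to reproduce a given impulsive process on the prescribed meshes. We slow it down, keeping finitely many of its gaps, and then sample it.

**Lemma 3.5.** *Every impulsive extended control belongs to exactly one process $\pi$. Under (5), the following holds.*

1. *If $\kappa<\infty$, then $\limsup V_k\le I_\kappa(\pi)$.*
2. *If $\pi$ is gap-free, then $V\le I_0(\pi)$ and $\limsup V_k\le I_0(\pi)$, for any $\kappa\in[0,\infty]$.*

*In particular, the state in (3) is well defined and $\limsup V_k\le V$.*

*Proof.* Let $(\mathbb T,\tau,U)$ be impulsive and let $\delta\in(0,1)$. The set $\mathbb T_\delta=\{s\in[0,1]:\operatorname{dist}(s,\mathbb T)\le\delta\}$ is a finite union of nondegenerate intervals. Let $g_\delta=1+|U'|$ on $\mathbb T_\delta$ and $g_\delta=0$ elsewhere, and put

$$\tau_\delta(s)=(1-\delta)\tau(s)+\delta T\,\frac{\int_0^sg_\delta}{\int_0^1g_\delta},\qquad U_\delta=(1-\delta)U.\tag{10}$$

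Then $(\mathbb T_\delta,\tau_\delta,U_\delta)$ is impulsive, and $\tau_\delta'$ is bounded away from zero on $\mathbb T_\delta$. Sublinearity and $\hat\ell(r,0)=0$ imply

$$\hat\ell(\tau_\delta',U_\delta')\le(1-\delta)\hat\ell(\tau',U')\le\hat\ell(\tau',U').\tag{11}$$

If $\mathbb T=[0,1]$, then also

$$|U_\delta'|\le r_\delta\tau_\delta',\qquad r_\delta:=\frac{1+\|U'\|_1}{\delta T}.\tag{12}$$

Fix $\delta$. For the $k$-th division put $s_j=\min\tau_\delta^{-1}(t_j)$. These points lie in $\mathbb T_\delta$, with $s_0=0$ and $s_k=1$. They become dense in $\mathbb T_\delta$, because every interval on which $\tau_\delta$ grows by more than $h$ contains one of them. Define a discrete control by

$$h_ju_j=U_\delta(s_{j+1})-U_\delta(s_j),$$

and let $\pi^k$ be its process on the scale $\{s_j\}$. The derivatives of its time and control components are conditional expectations of $(\tau_\delta',U_\delta')$, so they are uniformly integrable.

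Every limit furnished by Lemma 3.3 has the scale $\mathbb T_\delta$, and its time and control components agree with $\tau_\delta$ and $U_\delta$ on $\mathbb T_\delta$. Being affine on gaps, they agree everywhere. By Lemma 3.4, the whole sequence $\pi^k$ converges to the unique process $\pi_\delta$ with this extended control. Jensen's inequality gives $\Psi(\pi^k)\le\Psi(\pi_\delta)$. Hence

$$\limsup V_k\le\limsup I_{\kappa_k}(\pi^k)\le I_\kappa(\pi_\delta)\quad\text{if }\kappa<\infty.$$

If $\mathbb T=[0,1]$, then (12) and (5) give $\kappa_kQ(\pi^k)\le\kappa_khTr_\delta^2\to0$, so $\limsup V_k\le I_0(\pi_\delta)$ for any $\kappa$. In this case $\pi_\delta$ corresponds to a solution of (1)–(2), and so $V\le I_0(\pi_\delta)$.

Now let $\delta\to0$. Then $\mathbb T_\delta\to\mathbb T$ and $(\tau_\delta',U_\delta')\to(\tau',U')$ in $L^1$. By Lemmas 3.3 and 3.4, $\pi_\delta$ converges to the unique process $\pi$ with the given extended control, and $\Phi$ and $Q$ converge. Since $\Psi(\pi_\delta)\le\Psi(\pi)$ by (11), all assertions follow. □

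For a process $\pi$, let $\pi^\circ$ be the gap-free process with the same $\tau$ and $U$. It replaces each projection step by sweeping along a segment, which in general changes the state. Following [10], we call a set a *non-obtuse polyhedron* if it has the form

$$\{z:\langle n_i,z\rangle\le\gamma_i,\ i=1,\dots,p\}\quad\text{with }\langle n_i,n_j\rangle\le0\text{ for }i\ne j.$$

We allow $p=0$. Intervals, boxes and orthants are examples.

**Lemma 3.6.** *Let $\pi$ be impulsive. Suppose that on every gap either $U$ is constant or $Z(\tau)$ is a non-obtuse polyhedron. Then the states of $\pi$ and $\pi^\circ$ agree on $\mathbb T$. Consequently, $\Phi(\pi^\circ)=\Phi(\pi)$ and $V\le I_0(\pi^\circ)=I_0(\pi)$.*

*Proof.* Put $\tilde z=z$ on $\mathbb T$, and on each gap $(\alpha,\beta)$ put

$$\tilde z(s)=P_{Z(\tau(\alpha))}\big(z(\alpha)+Ry(s)-Ry(\alpha)\big).$$

By (8), $\tilde z-z$ vanishes at both ends of each gap, and $|\tilde z'|\le\|R\||y'|$ inside. Summing over the gaps, we see that $\tilde z-z$ is absolutely continuous, with derivative zero almost everywhere on $\mathbb T$.

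On each gap we have $Ry'-\tilde z'\in\mathrm N_{Z(\tau)}(\tilde z)$. This is trivial if $U$ is constant there, and follows from Lemma A.2 otherwise. Since $\tau'=0$ on gaps, neither the equation for $y$ nor $\Phi$ is affected. Hence $(y,\tilde z)$ is the state of $\pi^\circ$. The inequality follows from Lemma 3.5. □

We can now prove the main convergence theorem.

**Theorem 3.7.** *Let $(A5)$ and (5) hold. Then problems (4) have optimal solutions and*

$$V_k\to V(\kappa).$$

*Every sequence of optimal solutions, parametrized by length, has a subsequence converging to an optimal solution of (9). Moreover, $V(\infty)=V$, and $V$ is the minimum of $I_0$ over gap-free processes.*

*Proof.* By Lemma 3.2 and $(A3)$, the numbers $J(0)$ and $J_k(0)$ are bounded above. Hence (6) and $(A3)$ provide $M$, independent of the division and of $\kappa_k$, such that

$$J(u)\le J(0)\ \text{ or }\ J_k(u)\le J_k(0)\quad\Longrightarrow\quad\|u\|_1\le M.\tag{13}$$

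Since $J_k$ is lower semicontinuous, it has a minimizer. Let $\pi_k$ be the process of any minimizer, parametrized by length. Then $\tau_k'+|U_k'|\le T+M$, and by Lemma 3.3 every subsequence has a further subsequence converging to an impulsive process $\pi$.

If $\kappa<\infty$, the same lemma gives $I_\kappa(\pi)\le\liminf V_k$ along this subsequence. If $\kappa=\infty$, boundedness of $\kappa_kQ(\pi_k)$ gives $Q(\pi)=0$, and the inequality holds again.

An impulsive process with finite $I_\infty$ has $U$ constant on all gaps. Lemma 3.6 therefore shows that $V\le V(\infty)$, so $V=V(\infty)$. Lemma 3.5 now gives $\limsup V_k\le V(\kappa)$ for all $\kappa\in[0,\infty]$. Along the subsequence,

$$V(\kappa)\le I_\kappa(\pi)\le\liminf V_k\le\limsup V_k\le V(\kappa).$$

Thus $\pi$ is optimal and the whole sequence $V_k$ converges. Finally, take $\kappa_k=h^{-1/2}$. The resulting $\pi$ satisfies $I_0(\pi^\circ)=V$ by Lemma 3.6, and no gap-free process costs less by Lemma 3.5. □

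## 4. Consistency with the original problem

Theorem 3.7 reduces consistency to the equality $V(\kappa)=V$. The next result gives three sufficient conditions. Under $(A2)$, its second case contains the convergence statements of [1, Theorem 2.6], and it needs neither of the two quadratic bounds.

**Theorem 4.1.** *Let $(A5)$ and (5) hold, and let $\bar u^k$ be optimal for (4). Assume one of the following conditions:*

1. *$\kappa=\infty$;*
2. *$\ell$ is superlinear;*
3. *$Z(t)$ is a non-obtuse polyhedron for every $t$.*

*Then $V_k\to V$ and $J(\bar u^k)\to V$. In the second case, a subsequence of $\bar u^k$ converges weakly in $L^1$ to an optimal control of (3), and the corresponding states converge uniformly. If $\ell(u)\ge c|u|^2-C$ with $c>0$, the controls converge weakly in $L^2$.*

*Proof.* It suffices to argue along a subsequence with $\pi_k\to\pi$ as in Theorem 3.7. In each case Lemma 3.6 applies to $\pi$. In the second case this is because $\hat\ell(0,v)=\infty$ for $v\ne0$, so $U$ is constant on gaps. Hence $V\le I_0(\pi)\le V(\kappa)\le V$, and $V_k\to V$.

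The process $\pi_k^\circ$ is a parametrization of the solution of (1)–(2) with control $\bar u^k$. By Lemmas 3.3 and 3.4, $\pi_k^\circ\to\pi^\circ$. Since $\Phi(\pi^\circ)=\Phi(\pi)$, we obtain

$$V\le J(\bar u^k)\le V_k+\Phi(\pi_k^\circ)-\Phi(\pi_k)\to V.$$

If $\ell$ is superlinear, boundedness of $\int\ell(\bar u^k)\,dt$ makes the controls uniformly integrable. We may then apply Lemma 3.3 with the parametrization $s_j=t_j/T$. The limit is gap-free with $\tau(s)=Ts$, so it is a solution of (1)–(2), and its cost is at most $\lim V_k=V$. A quadratic lower bound on $\ell$ makes the controls bounded in $L^2$, which gives the last assertion. □

For the scheme of [1], the geometric condition cannot be weakened.

**Theorem 4.2.** *Let $\kappa_k=0$, and fix a Lipschitz family $Z(\cdot)$ of nonempty closed convex sets in $\mathbb R^m$. Then $V_k\to V$ for all dimensions $n,d$ and all remaining data satisfying $b\in Z(0)$ and $(A1)$–$(A5)$ if and only if every $Z(t)$ is a non-obtuse polyhedron. If this condition fails, then $\lim V_k<V$ for some data which also satisfy $(A6)$.*

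*Proof.* Sufficiency is contained in Theorem 4.1. Suppose that $Z_*=Z(t_*)$ is not a non-obtuse polyhedron. By Lemma A.2, after rescaling $w$, there are $b_0\in Z_*$ and $w\in\mathbb R^m$ such that the solution of

$$w-S'\in\mathrm N_{Z_*}(S),\qquad S(0)=b_0,$$

satisfies $S(1)\ne b_1:=P_{Z_*}(b_0+w)$. For $i=0,1$ choose a $K_1$-Lipschitz selection $\zeta_i(t)\in Z(t)$ with $\zeta_i(t_*)=b_i$. It is obtained from Lemmas 3.5 and 3.2 with $R=0$, applied forward from $t_*$ and in reversed time.

Let $n=d=1+m$ and split $y=(y_1,y_2)$ and $u=(u_1,u_2)$ accordingly. Put $f=0$, $B=I$, $Ry=y_1w+y_2$, $a=0$ and $b=\zeta_0(0)$. Let $\ell(u)=|u_1|$ if $|u_2|\le K_1$, and $\ell(u)=\infty$ otherwise. With $g_i(t,x)=|y_1-i|+|z-\zeta_i(t)|$, define

$$L_1=(t_*-t)^+g_0+(t-t_*)^+g_1,\qquad L_3=2g_1(T,\cdot).$$

Every process costs at least $\|U_1'\|_1+2|U_1(1)-1|\ge1$. The impulsive process which follows $\zeta_0$, makes one projection step with control increment $(1,0)$ at time $t_*$, and then follows $\zeta_1$ costs exactly $1$. Thus $V_k\to V(0)=1$.

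If $V=1$, Theorem 3.7 provides a gap-free process of cost $1$. Its component $U_1=y_1$ increases monotonically from $0$ to $1$, its terminal cost is zero, and $L_1\tau'=0$ almost everywhere. Let $[\alpha,\beta]=\tau^{-1}(t_*)$.

We claim that $g_0(t_*,x(\alpha))=0$. For $t_*=0$ this is the initial condition. Otherwise $\tau$ has a positive increment on every left neighborhood of $\alpha$, so $g_0(\tau,x)$ vanishes at points arbitrarily close to $\alpha$. In the same way $g_1(t_*,x(\beta))=0$, where the terminal cost is used if $t_*=T$.

On $[\alpha,\beta]$, finiteness of $\Psi$ forces $U_2'=0$. Hence $z$ and $S\circ U_1$ solve the same inclusion there with the same initial value, and they coincide. This gives $b_1=z(\beta)=S(1)$, a contradiction. Therefore $V>1$. □

## 5. Error estimates

In this section, constants depend only on $T,K_1,K_2,|a|,|b|,\|R\|,\|B\|,c_0,c_1$, the lower bounds of $L_1$ and $L_3$, and the bounds and Lipschitz moduli of $f,L_1,L_3$ on bounded sets. They do not depend on the division, on $\kappa_k$, or on the shape of $Z(t)$. The number $M$ is the one from (13). We denote by $F(u)$ and $F_k(u)$ the parts of $J(u)$ and $J_k(u)$ containing $L_1$ and $L_3$.

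The first lemma adapts the classical monotonicity estimate for the catching-up algorithm [13]. The size of a step now includes the mass of the control.

**Lemma 5.1.** *Assume $(A6)$. Let $\|u\|_1\le M$, let $u^k$ consist of the mean values of $u$ on the intervals of the division, and put*

$$m_j=h_j(1+\|u\|_1)+\int_{t_j}^{t_{j+1}}|u|\,dt.$$

*Then $|F(u)-F_k(u^k)|\le C(\sum_jm_j^2)^{1/2}$. If $f,L_1,L_3$ are globally Lipschitz, this holds for all $u\in L^1$ with one constant $C$.*

*Proof.* Let $x$ and $x_j$ be the two states, $\nu=R\dot y-\dot z$, $(\eta_j,e_j)=x_j-x(t_j)$ and $E_j=|(\eta_j,e_j)|$. Lemma 3.2 gives $\int_{t_j}^{t_{j+1}}(|\dot x|+|\nu|)\,dt\le Cm_j$. The control terms cancel in $d_j:=\eta_{j+1}-\eta_j$, so

$$|d_j|\le Ch_j(E_j+m_j).$$

For some $\nu_j\in\mathrm N_{Z(t_{j+1})}(z_{j+1})$ we have

$$e_{j+1}=e_j+Rd_j-\nu_j+\int_{t_j}^{t_{j+1}}\nu\,dt.$$

Here $\langle\nu_j,e_{j+1}\rangle\ge0$. For almost every $t\in[t_j,t_{j+1}]$,

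$$\langle\nu(t),e_{j+1}\rangle=\langle\nu(t),z_{j+1}-z(t)\rangle+\langle\nu(t),z(t)-z(t_{j+1})\rangle\le|\nu(t)|(K_1h_j+Cm_j).$$

Taking the scalar product with $e_{j+1}$, we obtain $|e_{j+1}|^2\le|e_j+Rd_j|^2+Cm_j^2$. Consequently,

$$E_{j+1}^2\le(E_j+C|d_j|)^2+Cm_j^2\le(1+Ch_j)E_j^2+Cm_j^2,$$

and so $\max_jE_j^2\le C\sum_jm_j^2$. The claim follows from

$$|F(u)-F_k(u^k)|\le CE_k+C\sum_jh_j(E_j+m_j).$$

The bound $M$ entered only through the Lipschitz moduli on a ball containing the states. This proves the last statement. □

Next we estimate the price of slowing a control down.

**Lemma 5.2.** *Assume $(A6)$. For $\|u\|_1\le M$ and $\delta\in(0,1)$ there is a control $u_\delta$ with $\|u_\delta\|_1\le M$, $\|u_\delta\|_\infty\le C/\delta$ and*

$$J(u_\delta)\le J(u)+C\big(\delta+\sqrt{K_1\delta}\big).$$

*Proof.* Apply (10) to the gap-free process of $u$, and let $u_\delta$ correspond to $\pi_\delta$. The norm bounds and $\int\ell(u_\delta)\le\int\ell(u)$ follow from (10)–(12). Further,

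$$\|\tau_\delta'-\tau'\|_1+\|U_\delta'-U'\|_1+\|\tau_\delta-\tau\|_\infty\le C\delta.$$

Let $e=(e_y,e_z)$ be the difference of the two states, as functions of $s$. Then $|e_y'|\le C\tau'|e|+g$, where $g\ge0$ and $\|g\|_1\le C\delta$. The two inclusions and $(H2)$ give

$$\langle e_z'-Re_y',e_z\rangle\le K_1|\tau_\delta-\tau|(|\nu|+|\nu_\delta|).$$

By Lemma 3.2, $\|\nu\|_1+\|\nu_\delta\|_1\le C$. Gronwall's lemma yields $\|e\|_\infty^2\le C(\delta\|e\|_\infty+K_1\delta)$, so $\|e\|_\infty\le C(\delta+\sqrt{K_1\delta})$. It remains to note that $|\Phi(\pi_\delta)-\Phi(\pi)|\le C(\delta+\|e\|_\infty)$. □

Balancing the two errors gives the orders of convergence.

**Theorem 5.3.** *Let $(A5)$ and $(A6)$ hold, let $h<1$, and let $\bar u^k$ be optimal for (4). Then*

$$|V_k-V|+|J(\bar u^k)-V|\le Ch^{\omega}$$

*in each of the following cases:*

1. *$\ell$ is superlinear, $\kappa_k=0$ and $\omega=1/2$;*
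2. *$Z$ is independent of time, $\kappa_k=h^{-1/3}$ and $\omega=1/3$;*
3. *$\kappa_k=h^{-1/4}$ and $\omega=1/4$.*

*In the first case $C$ also depends on the rate at which $\ell(u)/|u|$ tends to infinity. In that case the controls $\bar u^k$ are uniformly bounded and the limit states in Theorem 4.1 are Lipschitz.*

*Proof.* Put $Q_k=\sum_j|h_j\bar u_j^k|^2$. For $u=\bar u^k$ we have $\sum m_j^2\le2Th(1+\|\bar u^k\|_1)^2+2Q_k$. Lemma 5.1 gives

$$V\le J(\bar u^k)\le V_k-\kappa_kQ_k+C\Big(\sqrt h\,(1+\|\bar u^k\|_1)+\sqrt{Q_k}\Big).\tag{14}$$

For $\kappa_k>0$, (13) and Young's inequality yield

$$V\le J(\bar u^k)\le V_k+C(\sqrt h+1/\kappa_k).\tag{15}$$

In the other direction, let $\|u\|_1\le M$ and $\|u\|_\infty\le r$ with $r\ge1$. Then $\sum m_j^2\le\max m_j\sum m_j\le Chr$. Lemma 5.1 and Jensen's inequality give

$$V_k\le J(u)+C\big(\sqrt{hr}+\kappa_khr\big).\tag{16}$$

Apply Lemma 5.2 to a minimizing sequence of (3), which by (13) may be taken with $\|u\|_1\le M$, and then use (16). For every $\delta\in(0,1)$ we obtain

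$$V_k\le V+C\Big(\delta+\sqrt{K_1\delta}+\sqrt{h/\delta}+\kappa_kh/\delta\Big).\tag{17}$$

The second case follows from (15) and (17) with $K_1=0$ and $\delta=h^{1/3}$. The third follows with $\delta=h^{1/2}$.

For the first case, consider two discrete controls $u,\tilde u$ with $L^1$ norms at most $M$. Since projections are nonexpansive, the distances $E_j$ of their states satisfy

$$E_{j+1}\le(1+Ch_j)E_j+Ch_j|u_j-\tilde u_j|.$$

Hence $|F_k(u)-F_k(\tilde u)|\le\Lambda\|u-\tilde u\|_1$ with $\Lambda$ independent of the division. Choose $r\ge1$ such that $\ell(v)\ge(\Lambda+1)|v|$ for $|v|>r$. If some $|\bar u_j^k|$ exceeded $r$, replacing this component by zero would decrease $J_k$. Thus $\|\bar u^k\|_\infty\le r$ and $Q_k\le Tr^2h$, and (14) gives $V\le J(\bar u^k)\le V_k+C\sqrt h$.

The optimal control $\bar u$ from Theorem 4.1 inherits the bounds $\|\bar u\|_1\le M$ and $\|\bar u\|_\infty\le r$. Its state is Lipschitz by Lemma 3.2, and (16) gives $V_k\le V+C\sqrt h$. □

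**Remark 3.** Taking $\kappa_k=\kappa$ in (15) shows that, under $(A5)$ and $(A6)$,

$$0\le V-V(\kappa)\le C/\kappa.$$

Example 1 shows that this order is attained.

Estimate (14) also allows us to dispense with coercivity. The next theorem applies, for instance, to $\ell\equiv0$.

**Theorem 5.4.** *Let $f,L_1,L_3$ be globally Lipschitz, let the divisions be equidistant, and let (5) hold with $\kappa_k>0$ and $\kappa=\infty$. Then, without $(A5)$, problems (4) have optimal solutions $\bar u^k$, and $V_k\to V$ and $J(\bar u^k)\to V$.*

*Proof.* The penalty makes $J_k$ coercive, so minimizers exist. By the last statement of Lemma 5.1, estimate (14) remains valid. The Cauchy–Schwarz inequality gives $h\|\bar u^k\|_1^2\le hkQ_k=TQ_k$. Hence (15) holds as well. Lemma 3.5, which does not use $(A5)$, gives $\limsup V_k\le V$. □

## 6. Examples

The first example shows that the unpenalized scheme can fail even when (3) has a constant optimal control. It also shows that both conditions on the penalty are necessary.

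**Example 1.** Let $T=1$, $d=n=1$, $m=2$, $f=0$, $B=1$, $R=(2,-1)^\top$, $a=0$, $b=(-1,0)$ and

$$Z=\{z:z_2\ge\max\{0,z_1\}\}.$$

Take $\Omega=[0,\infty)$, $L_2(u)=u$, $L_1=0$ and $L_3=2|y-1|+|z_2|$.

For every nonnegative control we have $z=S(y)$, where $S(s)=(2s-1,0)$ for $s\le\frac12$ and $S(s)=\frac{2s-1}4(1,1)$ for $s\ge\frac12$. Hence

$$V=\min_{s\ge0}\Big[s+2|s-1|+\tfrac14(2s-1)^+\Big]=\tfrac54,$$

and $u\equiv1$ is optimal. On the other hand, $P_Z(b+R)=0$. A single step with $h_0u_0=1$ therefore costs $1$, and for $\kappa_k=0$ we get $V_k=1$ on every division.

More generally, let $\Delta\in(0,1]$. Sweep to $(-\Delta,0)$, make a projection step of size $\Delta$, which ends at the origin, and sweep on until $y=1$. This process costs $\frac54-\frac\Delta4+\kappa\Delta^2$. Thus $V(\kappa)<V$ for every finite $\kappa$, and $V-V(\kappa)\ge1/(64\kappa)$ for $\kappa\ge1/8$.

Now take equidistant divisions and any $\kappa_k\ge0$ for which $V_k\to V$. Theorem 3.7, applied to subsequences, shows that $\kappa_k\to\infty$. Then $Q_k\to0$, and (14) gives $\kappa_kQ_k\to0$. The terminal state satisfies $y_k\ge2-V_k\to\frac34$, and $Q_k\ge hy_k^2$. Hence $\kappa_kh\to0$. Together with Theorem 4.1, this proves that on equidistant meshes the values converge to $V$ for all data satisfying $(H1)$, $(H2)$ and $(A1)$–$(A5)$ exactly when $\varepsilon=\kappa_kh$ satisfies $\varepsilon\to0$ and $\varepsilon/h\to\infty$.

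The second example shows that the three orders in Theorem 5.3 cannot be improved. Its cost rewards oscillations of the input only if they have small amplitude, and these need many steps.

**Example 2.** Let $T=1$, $h=1/k$ and $\theta\in(0,\frac12]$. For $w\ge0$ define

$$W(w)=\{(p,q):q\ge0,\ |p|\le\theta q+w\}.$$

Take $d=n=2$, $z=(p_1,q_1,p_2,q_2)$, $f=0$, $B=I$, $Ry=(y_1,0,y_1,0)$, zero initial values, and

$$L_2(u)=u_2,\qquad L_3=(1-y_2)^++\max\{q_2-q_1,-1\}.$$

With $K=\{u:|u_1|\le u_2\}$, the remaining data for the three cases of Theorem 5.3 are as follows.

| Case | $\Omega$ | $L_1$ | $Z(t)$ | $\theta$ |
|---|---|---|---|---|
| 1 | $K\cap\{u_2\le1\}$ | $0$ | $W(0)\times W(\theta^2)$ | $(h/60)^{1/2}$ |
| 2 | $K$ | $(1-y_2)^+$ | $W(0)\times W(\theta^2)$ | $(h/19200)^{1/3}$ |
| 3 | $K$ | $0$ | $W(t)\times W(\theta^2)$ | $(h/360)^{1/4}$ |

All quantities on which the constant in Theorem 5.3 depends can be chosen independently of $\theta$. We claim that for small $h$, every discrete control has unpenalized cost at least $V+\theta/10$.

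*The continuous problem.* Put $N_0=\lceil\theta^{-2}\rceil$. Let $y_2$ increase from $0$ to $1$ while $y_1$ makes $N_0$ monotone passes between $0$ and $1/N_0$, with $|y_1'|=y_2'$. In case 1 this takes the whole time interval. In the other cases it is done by a gap-free process at time zero, after which the control vanishes.

Since $|y_1|\le\theta^2$, we have $p_2=y_1$ and $q_2=0$. All normals to $W(0)$ are nonnegative combinations of $(\pm1,-\theta)$, so $q_1'\ge\theta|y_1'-p_1'|$. If $\bar q$ is the final value of $q_1$, then $|p_1|\le\theta\bar q$ throughout. Summation over the passes gives

$$\bar q\ge\theta N_0(1/N_0-2\theta\bar q)\ge\theta-4\bar q.$$

By Lemma 3.5, it follows that $V\le1-\theta/5$.

*The discrete problem.* Put $\Delta_j=hu_{1,j}$. For $i=1,2$ the projections take the form

$$p_{i,j+1}=p_{i,j}+\Delta_j-\lambda_{i,j},\qquad q_{i,j+1}=q_{i,j}+\theta|\lambda_{i,j}|,\qquad|\lambda_{i,j}|\le|\Delta_j|.$$

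If $\lambda_{i,j}\ne0$, the new point lies on a slanted side of the set and $p_{i,j+1}$ has the sign of $\lambda_{i,j}$. Let $r=y_{2,k}$, so that $r\ge\sum|\Delta_j|$. Let $G_j=\theta(|\lambda_{1,j}|-|\lambda_{2,j}|)$ and $G=\sum G_j\le\theta r$. The unpenalized cost is at least

$$1+(r-1)^++\sum_jhL_1(t_j,x_j)-G.$$

We may assume that this number is at most $1$. Then $r\le2$, and both $(r-1)^+$ and $\sum hL_1$ are at most $2\theta$. It follows that $q_{i,j}\le2\theta$ and $|p_{2,j}|\le3\theta^2$, so $|\lambda_{2,j}|\ge|\Delta_j|-6\theta^2$. Consequently,

$$G_j\le\min\{6\theta^3,\ \theta(y_{2,j+1}-y_{2,j})\}.$$

It remains to show that $G\le\theta/10$ for small $h$.

In case 1, $G\le6\theta^3/h=\theta/10$.

In case 2, take $N=\lceil80\theta/h\rceil$, which is at most $k$ for small $h$. Monotonicity of $y_2$ gives $Nh(1-y_{2,N})^+\le2\theta$, and hence $r-y_{2,N}\le2\theta+1/40$. Thus

$$G\le6\theta^3N+\theta(2\theta+1/40)\le\theta\big(1/20+2\theta+6\theta^2\big).$$

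In case 3, take $N=\lceil3\theta^2/h\rceil\le k$ and $D_j=p_{1,j}-p_{2,j}$. Then $D_{j+1}+\lambda_{1,j}=D_j+\lambda_{2,j}$. If $j\ge N$ and $\lambda_{1,j}\ne0$, then $|p_{1,j+1}|\ge t_{j+1}\ge|p_{2,j+1}|$, so $D_{j+1}\lambda_{1,j}\ge0$. Therefore

$$|D_{j+1}|+|\lambda_{1,j}|\le|D_j|+|\lambda_{2,j}|\quad\text{for }j\ge N.$$

Summing and using $|D_N|\le5\theta^2+Nh\le8\theta^2+h$, we get

$$G\le6\theta^3N+\theta|D_N|\le\theta\big(1/20+14\theta^2+h\big).$$

This proves the claim. The sets depend on $h$, so the sharpness is a worst-case statement about problems with common bounds on the data. Since the lower bound holds for every discrete control, no other nonnegative penalty and no additional constraint in (4) can improve these orders for the optimal value.

## Appendix A. Auxiliary lemmas

The first lemma is standard.

**Lemma A.1.** *Let $g_i\rightharpoonup g$ in $L^1(0,1)$, and let uniformly bounded measurable functions $\varphi_i$ converge to $\varphi$ almost everywhere on a measurable set $A$. Then $\int_A\langle g_i,\varphi_i\rangle\to\int_A\langle g,\varphi\rangle$.*

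*Proof.* The functions $g_i$ are uniformly integrable, so Egorov's theorem gives $\int_A|g_i||\varphi_i-\varphi|\to0$. It remains to test the weak convergence with $\varphi$. □

The second lemma is a form of the characterization due to Krejčí and Recupero [10]. We include a proof of the version used above. Its first half uses the classical least-element argument for linear complementarity problems.

**Lemma A.2.** *For a nonempty closed convex set $Z\subset\mathbb R^m$, the following conditions are equivalent.*

1. *$Z$ is a non-obtuse polyhedron.*
2. *For all $b\in Z$ and $w\in\mathbb R^m$, the curve $\zeta(s)=P_Z(b+sw)$ satisfies $w-\zeta'\in\mathrm N_Z(\zeta)$ for almost all $s>0$.*

*Proof.* Put $\xi(s)=b+sw-\zeta(s)\in\mathrm N_Z(\zeta(s))$. Condition 2 says that $\xi'\in\mathrm N_Z(\zeta)$.

Assume condition 1. Let $G=(\langle n_i,n_j\rangle)$, $q_i(s)=\langle n_i,b+sw\rangle-\gamma_i$ and $D(s)=\{\lambda\ge0:G\lambda\ge q(s)\}$. This closed set is nonempty, since it contains the multipliers of the projection. The off-diagonal entries of $G$ are nonpositive, so $D(s)$ is stable under componentwise minima. A minimizer $\lambda(s)$ of $\sum\lambda_i$ on $D(s)$ is therefore its least element.

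If $\lambda_i(s)>0$, the $i$-th inequality is active, since otherwise $\lambda_i(s)$ could be decreased. Thus $\lambda(s)$ satisfies the optimality conditions of the projection, and $\xi(s)=\sum\lambda_i(s)n_i$. For $0\le r<s$, the inequality $q(0)\le0$ gives $q(r)\le(r/s)q(s)$. Hence $(r/s)\lambda(s)\in D(r)$, and so $0\le\lambda(r)\le\lambda(s)$. It follows that $\xi(s)-\xi(r)\in\mathrm N_Z(\zeta(s))$. Dividing by $s-r$ and letting $r\uparrow s$ gives condition 2.

Assume now condition 2. We may work in the affine hull of $Z$, since this subspace is described by pairs of opposite normals, each orthogonal to all the other normals. So let $Z$ have interior points.

The function $r\mapsto\langle\xi(s),\zeta(r)\rangle$ is maximal at $r=s$, which gives $\langle\xi,\zeta'\rangle=0$ almost everywhere. Integration by parts and $\xi(0)=0$ yield

$$\int_0^1\langle\xi'(r),\zeta(1)-\zeta(r)\rangle\,dr=0.$$

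The integrand is nonpositive, so it vanishes almost everywhere.

Let $b$ be a boundary point with a unique unit normal $v$, and let $\langle v,w\rangle>0$. Then $\xi(r)\ne0$ for $r>0$. Hence there are $r_i\downarrow0$ such that $\xi'(r_i)$ is a nonzero normal at $\zeta(r_i)$, orthogonal to $\zeta(1)-\zeta(r_i)$. After normalization these vectors converge to $v$. We conclude that

$$\langle v,P_Z(b+w)-b\rangle=0.$$

Let $\tilde b$ be another boundary point with a unique unit normal $\tilde v$, and suppose that $\langle v,\tilde v\rangle>0$. For large $\mu$, the vector $w=\tilde b+\mu\tilde v-b$ satisfies $\langle v,w\rangle>0$ and $P_Z(b+w)=\tilde b$. Therefore $v$ is normal to $Z$ at $\tilde b$, and $v=\tilde v$.

Distinct normals of this kind thus have nonpositive scalar products, and there are only finitely many of them. By [15, Theorem 18.8], a closed convex set with interior points is the intersection of its supporting half-spaces at boundary points with a unique unit normal. This proves condition 1. □

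## REFERENCES

[1] L. Adam and J. Outrata, On optimal control of a sweeping process coupled with an ordinary differential equation, *Discrete Contin. Dyn. Syst. Ser. B*, **19** (2014), 2709–2738.

[2] A. Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls, *Boll. Un. Mat. Ital. B (7)*, **2** (1988), 641–656.

[3] M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, *ESAIM Control Optim. Calc. Var.*, **32** (2026), article 40.

[4] M. Brokate and P. Krejčí, Optimal control of ODE systems involving a rate independent variational inequality, *Discrete Contin. Dyn. Syst. Ser. B*, **18** (2013), 331–348.

[5] T. H. Cao and B. S. Mordukhovich, Optimal control of a perturbed sweeping process via discrete approximations, *Discrete Contin. Dyn. Syst. Ser. B*, **21** (2016), 3331–3358.

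[6] T. H. Cao, B. S. Mordukhovich, T. Nguyen and T. Phung, Optimal control of prox-regular sweeping processes with variable time, preprint, arXiv:2610.13327, 2026.

[7] G. Colombo and P. Gidoni, On the optimal control of rate-independent soft crawlers, *J. Math. Pures Appl.*, **146** (2021), 127–157.

[8] G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, *SIAM J. Control Optim.*, **58** (2020), 2678–2709.

[9] S. Hilger, Analysis on measure chains: a unified approach to continuous and discrete calculus, *Results Math.*, **18** (1990), 18–56.

[10] P. Krejčí and V. Recupero, Comparing BV solutions of rate independent processes, *J. Convex Anal.*, **21** (2014), 121–146.

[11] A. Mielke, R. Rossi and G. Savaré, BV solutions and viscosity approximations of rate-independent systems, *ESAIM Control Optim. Calc. Var.*, **18** (2012), 36–80.

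[12] L. Minotti and G. Savaré, Viscous corrections of the time incremental minimization scheme and visco-energetic solutions to rate-independent evolution problems, *Arch. Ration. Mech. Anal.*, **227** (2018), 477–543.

[13] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations*, **26** (1977), 347–374.

[14] V. Recupero and F. Santambrogio, Sweeping processes with prescribed behavior on jumps, *Ann. Mat. Pura Appl.*, **197** (2018), 1311–1332.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] O. N. Samsonyuk and S. A. Timoshin, Optimal control problems with states of bounded variation and hysteresis, *J. Global Optim.*, **74** (2019), 565–596.
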